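\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[left=3.5cm,top=3.5cm,bottom=3.5cm,right=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\spo}{\mathrm{Sp}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\bP}{\mathbf{B}}

\title[Binary Marginal Independence via Covariances]
{Binary Marginal Independence via Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Bi-directed graphs encode marginal independences among random variables.
  For binary variables, Drton and Richardson showed that the independences
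  of a graph hold exactly when the probability of observing only zeros on a
  vertex set factorizes over the connected components of that set.  We give
  a short proof of this theorem, directly from the definitions.  The
  factorizations say that certain products of indicators are uncorrelated,
  and bilinearity of the covariance turns this into independence.  The
  proof needs no equivalence of Markov properties, no induction over the
  cells of the table and no uniqueness theorem for distributions.  Zero
  probabilities are allowed.  The same argument also yields the global
  Markov property and covers variables with more than two levels.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Graphical models for marginal independence go back to the covariance graphs
of \citet{cw93}, in which a missing edge stands for a vanishing covariance.
Under joint normality, such zeros make any two groups of variables with no
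edge between them independent \citep{kauermann96}.  Without normality,
independence of groups has to be required explicitly, as it is in the
connected set Markov property of \citet{richardson03}.  \citet{dr08}
studied the resulting models for binary variables.  Their main theorem
(Theorem~1 in the journal version, Theorem~8 in the preprint) replaces the
independence statements by one product equation for each disconnected set
of vertices.  The parametrization of the models, their dimension and the
algorithm for fitting them all rest on this result.

The original proof has three stages.  A theorem of \citet{richardson03}
leads from the connected set Markov property to the global one.  A lemma
then restates the model as a factorization of every cell in every
disconnected margin.  Finally, an induction on the number of ones in a
cell, carried out over all these margins at once, reduces the
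factorizations to those for the cells containing only zeros.
\citet{rlr13} reuse both the lemma and the induction.  \citet{ps24} obtain
the theorem within a general theory of partial set partitions, starting
from the characterization of independence by distribution functions.  In
this note we show that the theorem can be proved in a few lines without any
of these tools, by going back to covariances.

A familiar example suggests how.  Let $X_2$ and $X_3$ be independent fair
coin tosses with values in $\{0,1\}$, let $X_1$ be their sum modulo two,
and put $Y_v=1-X_v$.  Then $Y_1$ is uncorrelated with $Y_2$ and with $Y_3$,
although it is a function of the pair.  The dependence shows up in the one
covariance that has been left out, $\Cov(Y_1,Y_2Y_3)=1/8$.  It could not
hide anywhere else, because every function of $(X_2,X_3)$ is a linear
combination of $1$, $Y_2$, $Y_3$ and $Y_2Y_3$.  Once products are included,
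binary variables thus behave like Gaussian ones, in that zero covariances
imply independence.  The equations of Drton and Richardson provide exactly
the zero covariances that are needed.

We fix the graphical terminology in \S\ref{sec:graphs}.  The theorem and
its complete proof are in \S\ref{sec:binary}.  Two further known results
are derived by the same argument in \S\ref{sec:further}.  In
\S\ref{sec:discussion} we credit the ingredients, which are classical, and
compare the proof with earlier ones.

\section{Bi-directed graphs and connected sets}
\label{sec:graphs}

Let $G$ be a graph on a finite vertex set $V$, with edges written
$v\bi w$.  For $A\subseteq V$, the set $\spo(A)$ of {\em spouses\/}
consists of the vertices in $A$ and all their neighbours.  A non-empty set
is {\em connected\/} if any two of its vertices are linked by a path that
stays inside the set, and {\em disconnected\/} otherwise.  The maximal
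connected subsets of a set $D$ are its {\em components\/}.  They partition
$D$, and the empty set has none.

We use two immediate consequences of these definitions.
\begin{itemize}
\item[(a)] If $C$ is a component of $D$, then
  $D\setminus C\subseteq V\setminus\spo(C)$, since a neighbour of $C$ in
  $D\setminus C$ could be added to $C$.
\item[(b)] If $A$ and $B$ are disjoint and no edge joins them, then the
  components of $A\cup B$ are those of $A$ together with those of $B$,
  since a path inside $A\cup B$ cannot pass from one set to the other.
\end{itemize}

Let $X=(X_v\mid v\in V)$ be a random vector, with subvectors
$X_A=(X_v\mid v\in A)$.  Its distribution obeys the {\em connected set
Markov property\/} for $G$ if
\begin{equation}
  \label{eq:markov}
  X_C\ind X_{V\setminus\spo(C)}
  \qquad\text{for every connected set } C\subseteq V.
\end{equation}
For discrete variables, the independence statement $X_C\ind X_T$ has its
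elementary meaning, namely that
$P(X_C=i_C,\,X_T=i_T)=P(X_C=i_C)\,P(X_T=i_T)$ for all values $i_C$ and
$i_T$.

\section{Binary models and vanishing covariances}
\label{sec:binary}

Suppose now that every $X_v$ takes values in $\{0,1\}$.

\begin{definition}
  The model $\bP(G)$ consists of all distributions on $\{0,1\}^V$, positive
  or not, under which \eqref{eq:markov} holds.
\end{definition}

The {\em M\"obius parameters\/} of a distribution are the probabilities
\[
  q_A=P(X_v=0\text{ for all }v\in A),\qquad A\subseteq V,
\]
with $q_\emptyset=1$.  Put $Y_v=1-X_v$ and $Y_A=\prod_{v\in A}Y_v$, with
$Y_\emptyset=1$.  Then $q_A=E(Y_A)$, and so for disjoint sets $A$ and $B$,
\begin{equation}
  \label{eq:cov}
  \Cov(Y_A,Y_B)=q_{A\cup B}-q_Aq_B.
\end{equation}

\begin{theorem}[Drton and Richardson]
  \label{thm:main}
  A distribution on $\{0,1\}^V$ lies in $\bP(G)$ if and only if
  \begin{equation}
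    \label{eq:factor}
    q_D=q_{C_1}q_{C_2}\cdots q_{C_r}
  \end{equation}
  whenever $D\subseteq V$ is a disconnected set with components
  $C_1,\dots,C_r$.
\end{theorem}

\begin{proof}
  Assume \eqref{eq:markov}.  By (a), the set $C_{k+1}\cup\dots\cup C_r$
  lies in $V\setminus\spo(C_k)$, so
  $q_{C_k\cup\dots\cup C_r}=q_{C_k}\,q_{C_{k+1}\cup\dots\cup C_r}$.  Taking
  $k=1,\dots,r-1$ in turn gives \eqref{eq:factor}.

  Conversely, assume \eqref{eq:factor}, which is trivially true also for
  connected or empty $D$.  Let $C$ be connected and
  $T=V\setminus\spo(C)$.  For $A\subseteq C$ and $B\subseteq T$, fact (b)
  and \eqref{eq:factor} give $q_{A\cup B}=q_Aq_B$, that is,
  $\Cov(Y_A,Y_B)=0$.  Multiplying out the product
  \[
    1_{\{X_C=i_C\}}=\prod_{v\in C:\,i_v=0}Y_v\prod_{v\in C:\,i_v=1}(1-Y_v)
  \]
  writes this indicator as a linear combination of the $Y_A$ with
  $A\subseteq C$.  Likewise, $1_{\{X_T=i_T\}}$ is a linear combination of
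  the $Y_B$ with $B\subseteq T$.  Since the covariance is bilinear,
  \begin{align*}
    0&=\Cov\big(1_{\{X_C=i_C\}},\,1_{\{X_T=i_T\}}\big)\\
     &=P(X_C=i_C,\,X_T=i_T)-P(X_C=i_C)\,P(X_T=i_T)
  \end{align*}
  for all $i_C$ and $i_T$.  This is \eqref{eq:markov}.
\end{proof}

\begin{example}\rm({\it Five-chain}).
  In the graph $1\bi2\bi3\bi4\bi5$, the connected set $C=\{1,2,3\}$ has
  $T=\{5\}$.  For $i_C=(0,1,0)$ and $i_T=1$, the covariance in the last
  step of the proof is
  \[
    \Cov(Y_{13}-Y_{123},\,1-Y_5)
    =(q_{1235}-q_{123}q_5)-(q_{135}-q_{13}q_5).
  \]
  The first bracket vanishes by \eqref{eq:factor} for $D=\{1,2,3,5\}$.  The
  second involves the disconnected subset $\{1,3\}$ of $C$, and it vanishes
  because both of its terms equal $q_1q_3q_5$.
\end{example}

\begin{remark}\rm
  The proof uses a single fact about binary variables: the products $Y_A$,
  $A\subseteq W$, span the functions of $X_W$.  This is no more than the
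  theorem itself implies.  Indeed, if the products did not span, some
  non-zero function $\delta$ on $\{0,1\}^W$ would be orthogonal to all of
  them, including the constant $Y_\emptyset$.  For small $\varepsilon>0$,
  the two distributions $2^{-|W|}\pm\varepsilon\delta$ would then share
  their M\"obius parameters.  Let a fair coin $X_u$ decide from which of
  the two $X_W$ is drawn.  Then $q_{A\cup\{u\}}=q_Aq_u$ for all
  $A\subseteq W$, yet $X_u$ is not independent of $X_W$.  The theorem would
  therefore fail for the complete graph on $W$ with an isolated vertex $u$
  added.
\end{remark}

\section{Global independences and general tables}
\label{sec:further}

The results of this section are not needed for Theorem~\ref{thm:main}.  The
first is the binary case of the theorem of \citet{richardson03} with which
the original proof begins.  Here it comes as a consequence.

A distribution obeys the {\em global Markov property\/} for $G$ if
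$X_A\ind X_B\mid X_S$ whenever $A$, $B$ and $S$ are disjoint and every path
from $A$ to $B$ has a vertex outside $A\cup B\cup S$.

\begin{corollary}
  For a distribution on $\{0,1\}^V$, the global Markov property is
  equivalent to \eqref{eq:markov}, and hence to the equations
  \eqref{eq:factor}.
\end{corollary}

\begin{proof}
  A path from $C$ to $V\setminus\spo(C)$ first leaves $C$ at a vertex of
  $\spo(C)\setminus C$.  Thus the global property, with $S=\emptyset$,
  contains \eqref{eq:markov}.

  Conversely, assume \eqref{eq:markov}, and hence \eqref{eq:factor}.  Given
  $A$, $B$ and $S$ as above, no component of $D=A\cup B\cup S$ meets both
  $A$ and $B$.  Let $U$ be the union of the components that meet $A$, and
  let $T=D\setminus U$.  Then $U\subseteq A\cup S$ and
  $T\subseteq B\cup S$.  The second half of the proof of
  Theorem~\ref{thm:main} applies to any two disjoint sets with no edge
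  between them, so $X_U\ind X_T$.  Therefore
  \[
    P(X_D=i_D)=P(X_U=i_U)\,P(X_T=i_T),
  \]
  where the first factor does not involve $i_B$ and the second does not
  involve $i_A$.  Summing over $i_A$, over $i_B$, and over both, we find
  \[
    P(X_D=i_D)\,P(X_S=i_S)
    =P(X_{A\cup S}=i_{A\cup S})\,P(X_{B\cup S}=i_{B\cup S}),
  \]
  which is $X_A\ind X_B\mid X_S$.
\end{proof}

Next, let $X_v$ take values in $\{0,1,\dots,d_v\}$, where $d_v\ge1$.  Call
a value $j_A$ of $X_A$ {\em reduced\/} if $j_v<d_v$ for all $v\in A$.  For
binary variables the only reduced value is the zero vector.  The following
extension of Theorem~\ref{thm:main} is the bi-directed case of
\citet[Thm.~8]{drton09}, where it is stated for positive distributions.

\begin{proposition}
  The distribution of $X$ obeys \eqref{eq:markov} if and only if
  \begin{equation}
    \label{eq:general}
    P(X_D=j_D)=\prod_{k=1}^r P(X_{C_k}=j_{C_k})
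  \end{equation}
  for every disconnected set $D$, with components $C_1,\dots,C_r$, and
  every reduced value $j_D$.
\end{proposition}

\begin{proof}
  By (a) and \eqref{eq:markov}, each $X_{C_k}$ is independent of
  $X_{C_{k+1}\cup\dots\cup C_r}$, which gives \eqref{eq:general}.
  Conversely, let $C$ be connected and $T=V\setminus\spo(C)$.  By (b) and
  \eqref{eq:general}, the indicators $1_{\{X_A=j_A\}}$ and
  $1_{\{X_B=j_B\}}$ are uncorrelated whenever $A\subseteq C$,
  $B\subseteq T$, and $j_A$ and $j_B$ are reduced.  Substituting
  \[
    1_{\{X_v=d_v\}}=1-\sum_{m<d_v}1_{\{X_v=m\}}
  \]
  in $1_{\{X_C=i_C\}}=\prod_{v\in C}1_{\{X_v=i_v\}}$ and multiplying out
  gives a linear combination of indicators of the first kind.  In the same
  way, $1_{\{X_T=i_T\}}$ is a linear combination of indicators of the
  second kind.  Bilinearity yields $X_C\ind X_T$.
\end{proof}

\section{Related Work and Discussion}
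\label{sec:discussion}

Theorem~\ref{thm:main} is due to \citet{dr08}, who also point out that
$q_A$ is a moment of indicator variables.  Our contribution is only the
direct derivation, and its ingredients are standard.  Expanding functions
of binary variables in products is classical; see \citet{bahadur61} and
\citet{teugels90}.  With its signs written out, the expansion in our proof
is the inclusion--exclusion formula, but the values of the coefficients
play no role.  Covariances of products of variables were used for discrete
undirected graphical models by \citet{lw13}, and to characterize
conditional independence of binary vectors by \citet{zz26}.

The closest earlier statement is Theorem~1 of \citet{rlr13}.  Part of it
says that, for disjoint sets $C$ and $T$,
\begin{equation}
  \label{eq:twoblock}
  X_C\ind X_T\quad\Longleftrightarrow\quad
  q_{A\cup B}=q_Aq_B\ \text{ for all }A\subseteq C,\ B\subseteq T.
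\end{equation}
They note that \eqref{eq:twoblock} follows from Theorem~\ref{thm:main}, and
they prove it by the induction of Drton and Richardson.  To pass to graphs
they quote the lemma on disconnected margins.  We go in the opposite
direction, from \eqref{eq:twoblock} to the theorem.  Bilinearity replaces
the induction.  Checking \eqref{eq:markov} as it stands, for two blocks at
a time, removes the lemma and with it the appeal to the global Markov
property.  Algebraic relatives of \eqref{eq:twoblock} appear in
\citet[Prop.~3.5]{sz13}, in terms of cumulants, and in
\citet[Lemma~3]{bps22}, in terms of the Segre variety.  A related use of
linearity is the passage to M\"obius parameters by row and column
operations in \citet[proof of Prop.~14]{drton09}.

Another route starts from the observation that the M\"obius parameters are
the values of the joint distribution function \citep{sbt10}.  \citet{ps24}
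define independence by factorization of that function.  They derive product
equations for all discrete marginal independence models (their
Corollary~3.12) from a unique decomposition in a poset of partial set
partitions, and then place bi-directed graphs in this framework.  Their
result is more general than Theorem~\ref{thm:main}.  For graphs, facts (a)
and (b) can stand in for the poset theory.  What remains is to know that
factorization of the distribution function implies factorization of the
cell probabilities, and for binary vectors this is precisely
\eqref{eq:twoblock}.  One may quote it as a textbook fact, for instance
from the theorem that independent $\pi$-systems generate independent
$\sigma$-fields \citep[Thm.~4.2]{billingsley95}.  The resulting argument is
about as long as ours, but its one substantive step is then inside the
quoted result.  The proof in \S\ref{sec:binary} includes that step, and
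assumes nothing beyond linearity of expectation.

Finally, the proof makes the analogy with covariance graphs exact.  The
model $\bP(G)$ is the set of binary distributions for which the covariance
matrix of $(Y_A\mid A\subseteq V)$ has a zero in position $(A,B)$ whenever
$A$ and $B$ are disjoint and not joined by an edge.  We have not considered
graphs that also have directed edges.  Their parametrization, given by
\citet{er14}, involves conditional probabilities and requires further
arguments.

\small
\begin{thebibliography}{99}

\bibitem[Bahadur(1961)]{bahadur61}
Bahadur, R.~R. (1961).
A representation of the joint distribution of responses to $n$ dichotomous
items.
In H.~Solomon (Ed.), {\em Studies in Item Analysis and Prediction},
pp.~158--168. Stanford University Press.

\bibitem[Billingsley(1995)]{billingsley95}
Billingsley, P. (1995).
{\em Probability and Measure\/} (3rd ed.). New York: Wiley.

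\bibitem[Boege et~al.(2022)]{bps22}
Boege, T., S.~Petrovi\'c, and B.~Sturmfels (2022).
Marginal independence models.
In {\em Proceedings of ISSAC '22}. New York: ACM. arXiv:2112.10287.

\bibitem[Cox and Wermuth(1993)]{cw93}
Cox, D.~R. and N.~Wermuth (1993).
Linear dependencies represented by chain graphs.
{\em Statist. Sci.\/}~8, 204--218.

\bibitem[Drton(2009)]{drton09}
Drton, M. (2009).
Discrete chain graph models.
{\em Bernoulli\/}~15, 736--753.

\bibitem[Drton and Richardson(2008)]{dr08}
Drton, M. and T.~S. Richardson (2008).
Binary models for marginal independence.
{\em J. R. Stat. Soc. Ser. B\/}~70, 287--309. arXiv:0707.3794.

\bibitem[Evans and Richardson(2014)]{er14}
Evans, R.~J. and T.~S. Richardson (2014).
Markovian acyclic directed mixed graphs for discrete data.
{\em Ann. Statist.\/}~42, 1452--1482.

\bibitem[Kauermann(1996)]{kauermann96}
Kauermann, G. (1996).
On a dualization of graphical Gaussian models.
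{\em Scand. J. Statist.\/}~23, 105--116.

\bibitem[Loh and Wainwright(2013)]{lw13}
Loh, P.-L. and M.~J. Wainwright (2013).
Structure estimation for discrete graphical models: Generalized covariance
matrices and their inverses.
{\em Ann. Statist.\/}~41, 3022--3049.

\bibitem[Ponce Carri\'on and Sullivant(2024)]{ps24}
Ponce Carri\'on, F. and S.~Sullivant (2024).
Marginal independence and partial set partitions.
arXiv:2402.16292.

\bibitem[Richardson(2003)]{richardson03}
Richardson, T.~S. (2003).
Markov properties for acyclic directed mixed graphs.
{\em Scand. J. Statist.\/}~30, 145--157.

\bibitem[Roverato et~al.(2013)]{rlr13}
Roverato, A., M.~Lupparelli, and L.~La~Rocca (2013).
Log-mean linear models for binary data.
{\em Biometrika\/}~100, 485--494. arXiv:1109.6239.

\bibitem[Silva et~al.(2010)]{sbt10}
Silva, R., C.~Blundell, and Y.~W. Teh (2010).
Mixed cumulative distribution networks.
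arXiv:1008.5386.

\bibitem[Sturmfels and Zwiernik(2013)]{sz13}
Sturmfels, B. and P.~Zwiernik (2013).
Binary cumulant varieties.
{\em Ann. Comb.\/}~17, 229--250. arXiv:1103.0153.

\bibitem[Teugels(1990)]{teugels90}
Teugels, J.~L. (1990).
Some representations of the multivariate Bernoulli and binomial
distributions.
{\em J. Multivariate Anal.\/}~32, 256--268.

\bibitem[Zhou and Zhang(2026)]{zz26}
Zhou, S. and K.~Zhang (2026).
Binary expansion group intersection network.
arXiv:2603.24763.

\end{thebibliography}

\end{document}
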